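\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Nin}{N_{\mathrm{in}}}
\DeclareMathOperator{\diag}{diag}

\title[Generic Averaged Controllability of Uncertain Networks]{Generic Averaged Controllability of Networks with Bounded Independent Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study averaged controllability of a linear network whose edge weights are nominal values plus a time-invariant random perturbation. Existing structural results decide whether some ensemble with a given sparsity pattern is averaged controllable, and they design the law of the weights for that purpose. Here the law is prescribed. We assume that the perturbation is bounded, that it is independent from node to node, and that it takes sufficiently many values inside each strong component that it affects (infinite support suffices). We prove that, for generic nominal weights, the reachable averages form exactly the controllable subspace of the nominal system with an extra input at the head of every perturbed edge that lies on a cycle. Hence, for every such law, averaged controllability holds generically if and only if the graph is accessible and the other nodes contain no dilation. In particular, a strongly connected network with one input and with independent, bounded, nonconstant perturbations on all edges is averaged controllable for generic nominal weights. We prove a similar formula for systems with independent, bounded, infinitely supported rank-one uncertainties, for generic means and scales.
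\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

An ensemble is a family of control systems that differ in the value of a parameter and receive the same input. It may describe a large population, or a single plant whose coefficients are unknown to the controller. For real-analytic linear ensembles with two or more parameters, approximate control of the whole family in $L^2$ is impossible~\cite{Chen}. A more modest goal, proposed by Zuazua~\cite{Zuazua}, is to steer the mean state. This can be done exactly when the columns of the averaged matrices $\E[A^kB]$, $k\ge0$, span the state space. The test involves infinitely many matrices, because the Cayley--Hamilton theorem does not survive averaging.

For a single system, Lin's theorem~\cite{Lin,SP} reads controllability off the graph of the sparsity pattern. Almost all weights give a controllable system if the graph is accessible and has no dilation, and no weights do otherwise. Gharesifard and Chen~\cite{GC} asked which patterns admit an averaged controllable ensemble, and found that some patterns with dilations do. The question was answered for one input in~\cite{CG}, and for any number of inputs by Neshaei Moghaddam, Chen and Gharesifard~\cite{NCG}. Their answer is accessibility together with a matching condition on the core, the part of the graph that cannot be reached from a cycle.

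These theorems are free to choose the joint law of the weights, and their constructions correlate weights in distant parts of the network. The law of the uncertainty in a given network is not ours to choose, and different nodes are commonly modeled as independent. For such a network the conditions of~\cite{CG,NCG} are necessary but not sufficient. Averaged controllable pairs are open and dense among all continuous ensembles with an admissible single-input pattern~\cite[Proposition~2]{CG}, but the exceptional set can contain every ensemble with independent nodes. This already happens for the first example of~\cite{GC}; see Example~\ref{ex:strict}. What is missing is a statement that can be used as Lin's theorem is used, in which the uncertainty is given and only the nominal weights are generic.

In this paper, we prove such a statement. Fix a bounded random perturbation of the weights that is independent from node to node. Assume that it takes enough values inside each strong component that it affects, in the sense of Definition~\ref{def:rich}; infinite support always suffices. Theorem~\ref{thm:main} says that, for generic nominal weights, \emph{a perturbed edge on a cycle enlarges the space of reachable averages exactly as a new input at its head would, and a perturbed edge on no cycle has no effect}. The infinite averaged rank test thus becomes an ordinary Kalman test, and its outcome depends on the law only through the location of the perturbed edges. The resulting graph condition is Lin's condition with the heads of these cyclic edges exempted. For instance, a strongly connected network may need $n-1$ inputs to be controllable, while one input generically controls its average under arbitrarily small independent perturbations of the edges. Theorem~\ref{thm:rankone} gives the corresponding formula for rank-one parameterizations, which allow fixed and repeated entries. Our theorems do not contain the theorem of~\cite{NCG}, which concerns arbitrarily correlated weights.

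The mean state obeys the nominal dynamics, forced by covariances between weights and states. All of these covariances are driven by the same input, and the difficulty is to show that they nevertheless behave like separate inputs, without any freedom to adjust the law. This is false for Gaussian perturbations, and false for perturbations uniform on a ball, although it is true for perturbations uniform on a cube (Example~\ref{ex:cube}). We localize a hypothetical relation between the covariances at a Perron eigenvalue. There it becomes a statement that a polynomial in independent random variables has zero regression on their weighted sum, and we show that bounded laws with enough values cannot satisfy it.

Turning a regression identity into a differential equation for a generating function is a classical method in the characterization of distributions~\cite{KLR}. Our treatment of that equation is inspired by Halphen's theorem~\cite[Chapter~XV]{Ince}. That averaging can improve control properties is known from~\cite{GC} and, for partial differential equations, from~\cite{LZ}. The mechanism here differs from the removal of dilations by self-loops~\cite{Cowan}, since no edge is added. It also differs from controllability of random matrices~\cite{OT}, where the input may depend on the realization. In our setting every realization may be uncontrollable.

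Section~\ref{sec:prelim} fixes notation and states the problem. Section~\ref{sec:main} derives the averaged dynamics, states the main result and proves necessity. It then establishes sufficiency in several steps and treats rank-one parameterizations. Section~\ref{sec:conclusion} lists some open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\N=\{0,1,2,\dotsc\}$. Row $h$ of a matrix $M$ is $M_h$, and $M_{R,C}$ is the submatrix with rows $R$ and columns $C$. The standard basis vectors are $e_h$, and $I_H$ is the matrix with columns $e_h$, $h\in H$.

Random variables are defined on a probability space $(\Sigma,\mu)$, and $\E$ denotes integration against $\mu$. The support of a random vector is the support of its law. A property of finitely many real variables holds \emph{generically} if it holds outside the zero set of some nonzero polynomial. It then holds on an open dense set of full measure.

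\subsection{Graph-theoretic notation}

Following~\cite{NCG}, let $\cG_{n,m}$ be the set of digraphs $G$ with state nodes $V_\alpha=\{\alpha_1,\dotsc,\alpha_n\}$ and input nodes $\beta_1,\dotsc,\beta_m$ in which no edge enters an input node. We identify $\alpha_h$ with its index $h$. A pair of matrices $(A,B)$ is \emph{compliant} with $G$ if $A_{ht}=0$ whenever there is no edge from $\alpha_t$ to $\alpha_h$, and $B_{hi}=0$ whenever there is no edge from $\beta_i$ to $\alpha_h$.

Cycles are directed and simple, and a self-loop is a cycle. By a \emph{strong component} we mean a maximal set of mutually reachable state nodes. We order the strong components so that no edge goes from a later one to an earlier one.

The graph is \emph{accessible} if every state node can be reached from an input node. For $S\subseteq V_\alpha$, let $\Nin(S)$ be the set of nodes that have an edge into $S$. We call $S$ a \emph{dilation} if $|\Nin(S)|<|S|$.

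\begin{lemma}[\cite{Lin,SP}]\label{lem:lin}
If $G$ is accessible and has no dilation, then a generic constant pair compliant with $G$ is controllable. Otherwise, no such pair is controllable.
\end{lemma}

\subsection{Problem formulation}

Let $A:\Sigma\to\R^{n\times n}$ and $B:\Sigma\to\R^{n\times m}$ be bounded and measurable, and consider
\begin{equation}\label{eq:system}
\frac{\partial}{\partial t}x(t,\sigma)=A(\sigma)x(t,\sigma)+B(\sigma)u(t).
\end{equation}
The pair $(A,B)$ is \emph{averaged controllable} if, for every bounded initial profile and every $T>0$, the mean $\E[x(T,\cdot)]$ can be placed anywhere in $\R^n$ by an integrable input $u$. Let $\cR(A,B)$ be the span of the columns of the matrices $\E[A^kB]$, $k\in\N$. For a constant pair, this is the usual controllable subspace.

\begin{lemma}[\cite{Zuazua}]
The means reachable from the zero profile at time $T>0$ form the subspace $\cR(A,B)$. Hence $(A,B)$ is averaged controllable if and only if $\cR(A,B)=\R^n$.
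\end{lemma}

Indeed, a vector $y$ is orthogonal to the reachable means if and only if the analytic function $y^\top\E[e^{tA}B]$ vanishes. We will use the transfer function $X(s):=(sI-A)^{-1}B$, for large $|s|$. Its expansion at infinity shows that
\begin{equation}\label{eq:perp}
y\perp\cR(A,B)\quad\Longleftrightarrow\quad y^\top\E[X(s)]\equiv0.
\end{equation}

We now specify the uncertainty.

\begin{definition}\label{def:perturbation}
A {\bf perturbation} of $G\in\cG_{n,m}$ is a bounded random pair $(\Xi,\Theta)$, compliant with $G$ and of mean zero, such that the $n$ rows of $[\Xi,\Theta]$ are independent.
\end{definition}

Row $h$ describes the edges entering node $h$. Its entries may depend on one another in any way, and some or all of them may vanish. Independent edge weights are a special case. We fix a perturbation and consider the ensembles
\begin{equation}\label{eq:model}
(A,B)=(\bar A+\Xi,\ \bar B+\Theta),
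\end{equation}
where the \emph{nominal pair} $(\bar A,\bar B)$ is constant and compliant with $G$. Every bounded compliant ensemble with independent rows has this form. The problem is to determine $\cR(A,B)$ for a generic nominal pair.

\begin{definition}\label{def:rich}
For a state node $h$ with strong component $C$, let $\zeta_h:=(\Xi_{ht})_{t\in C}$, and let $N_h\in\{1,2,\dotsc,\infty\}$ be the number of points in the support of $\zeta_h$. Set
\[
H:=\{h\in V_\alpha: N_h\ge2\}.
\]
The perturbation is {\bf rich} if every strong component $C$ that meets $H$ satisfies
\begin{equation}\label{eq:rich}
\sum_{h\in C}(N_h-1)>n.
\end{equation}
\end{definition}

Thus $H$ is the set of heads of the perturbed edges that lie on cycles, and $\zeta_h=0$ almost surely for $h\notin H$. Condition~\eqref{eq:rich} holds as soon as the perturbation of one edge inside $C$ has infinite support.

\section{Main result and proof}\label{sec:main}

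We first identify the equation satisfied by the mean.

\subsection{The averaged dynamics}

For each state node $h$, define the row vector
\begin{equation}\label{eq:W}
W_h(s):=\E[\Xi_hX(s)]=\sum_{k\ge0}w_{h,k}\,s^{-k-1},\qquad w_{h,k}:=\E[\Xi_hA^kB].
\end{equation}

\begin{definition}
The family $(W_h)_{h\in H}$ is {\bf free} if the only scalar polynomials $p_h$ of degree less than $n$ for which $\sum_{h\in H}p_h(s)W_h(s)$ is a polynomial in $s$ are $p_h=0$.
\end{definition}

Equivalently, the infinite rows
\begin{equation}\label{eq:rows}
[\,w_{h,i},\ w_{h,i+1},\ w_{h,i+2},\ \cdots\,],\qquad h\in H,\quad 0\le i<n,
\end{equation}
are linearly independent. Their entries are polynomials in the nominal weights. Therefore, freeness for one nominal pair implies freeness for a generic one.

\begin{proposition}\label{prop:mean}
For every perturbation and every nominal pair,
\begin{equation}\label{eq:mean}
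(sI-\bar A)\,\E[X(s)]=\bar B+\sum_{h\in H}e_hW_h(s).
\end{equation}
Consequently $\cR(A,B)\subseteq\cR(\bar A,[\bar B,I_H])$, with equality if $(W_h)_{h\in H}$ is free.
\end{proposition}

\begin{proof}
Averaging $(sI-\bar A)X=B+\Xi X$ gives~\eqref{eq:mean} with the sum taken over all state nodes. Consider an edge from a state node $t$ to a node $h$ in another strong component. The row $X_t$ depends only on the rows of $[\Xi,\Theta]$ indexed by $t$ and by the predecessors of $t$, and $h$ is not among these. So $\E[\Xi_{ht}X_t]=\E[\Xi_{ht}]\,\E[X_t]=0$. It follows that $W_h=0$ for $h\notin H$, which proves~\eqref{eq:mean}.

If $y^\top(sI-\bar A)^{-1}[\bar B,I_H]\equiv0$, then $y^\top\E[X]\equiv0$ by~\eqref{eq:mean}. In view of~\eqref{eq:perp}, this proves the inclusion. Conversely, let $y^\top\E[X]\equiv0$, and put $p(s)^\top:=y^\top\operatorname{adj}(sI-\bar A)$. The entries of $p$ have degree less than $n$, and~\eqref{eq:mean} gives
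\[
\sum_{h\in H}p_h(s)W_h(s)=-p(s)^\top\bar B.
\]
Freeness forces $p_h=0$ for $h\in H$, and then $p^\top\bar B=0$. Hence $y^\top(sI-\bar A)^{-1}[\bar B,I_H]\equiv0$.
\end{proof}

Our main result says that this upper bound is attained.

\begin{theorem}\label{thm:main}
Fix $G\in\cG_{n,m}$ and a rich perturbation of $G$, and let $(A,B)$ be given by~\eqref{eq:model}.
\begin{enumerate}
\item If $G$ is accessible, then, for a generic nominal pair,
\[
\cR(A,B)=\cR(\bar A,[\bar B,I_H]).
\]
\item Suppose that
\begin{equation}\label{eq:criterion}
G\text{ is accessible}\quad\text{and}\quad|\Nin(S)|\ge|S|\ \text{ for all }S\subseteq V_\alpha\setminus H.
\end{equation}
Then $(A,B)$ is averaged controllable for a generic nominal pair. If~\eqref{eq:criterion} fails, then $(A,B)$ is not averaged controllable for any nominal pair, and this holds even without richness.
\end{enumerate}
\end{theorem}

The exceptional set of nominal pairs may depend on the law. By Hall's theorem, \eqref{eq:criterion} can be checked with a graph search and one bipartite matching. For the zero perturbation, $H$ is empty and~\eqref{eq:criterion} is Lin's condition. We record two consequences for networks in which all edges are uncertain.

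\begin{corollary}\label{cor:existence}
There is a bounded averaged controllable ensemble that is compliant with $G$ and has independent rows if and only if $G$ is accessible and no dilation consists only of nodes lying on no cycle. In that case, every perturbation that has infinite support on each edge gives an averaged controllable ensemble for a generic nominal pair.
\end{corollary}

\begin{proof}
Every node of $H$ lies on a cycle. If each edge is perturbed with infinite support, then $H$ consists of all such nodes and the perturbation is rich.
\end{proof}

\begin{corollary}\label{cor:strong}
Suppose that $V_\alpha$ is a single strong component and receives an edge from an input node. If the perturbations of the edges are independent, bounded and nonconstant, then $(A,B)$ is averaged controllable for a generic nominal pair.
\end{corollary}

\begin{proof}
If $h$ has $k$ in-neighbors in $V_\alpha$, then $N_h-1\ge2^k-1\ge k$. So, if there are more than $n$ edges within $V_\alpha$, the perturbation is rich, $H=V_\alpha$, and Theorem~\ref{thm:main} applies. Otherwise, $V_\alpha$ induces a cycle or a single node, and Lemma~\ref{lem:lin} gives a controllable compliant pair $(A^0,B^0)$. By continuity, $(A^0+\delta\Xi,B^0+\delta\Theta)$ is averaged controllable for small $\delta>0$, and hence so is $(A^0/\delta+\Xi,B^0/\delta+\Theta)$. Thus some $n\times n$ minor of $[\E[B],\E[AB],\cdots]$ is a nonzero polynomial in the nominal weights.
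\end{proof}

The next examples compare the criterion with that of~\cite{NCG} and explain the hypotheses.

\begin{example}\label{ex:strict}
Let $G$ have the edges $\beta_1\alpha_1$, $\alpha_1\alpha_1$, $\alpha_1\alpha_2$ and $\alpha_1\alpha_3$. This pattern admits an averaged controllable ensemble~\cite[Proposition~2.2]{GC}. However, $\{\alpha_2,\alpha_3\}$ is a dilation whose nodes lie on no cycle. Hence it admits none with independent rows.
\end{example}

\begin{example}\label{ex:cube}
Let a single input drive the hub $\alpha_n$ with weight $b$. For $i<n$, let the edge $\alpha_n\alpha_i$ have weight $a_i+\xi_i$, and let the edge $\alpha_i\alpha_n$ have weight $g_i$. Then
\[
A^{2k}B=b\,\big(g^\top(a+\xi)\big)^ke_n,\qquad
A^{2k+1}B=b\,\big(g^\top(a+\xi)\big)^k\begin{bmatrix}a+\xi\\0\end{bmatrix}.
\]
Every individual system has a controllable subspace of dimension at most two. If $\xi$ is uniform on a cube $[-\epsilon,\epsilon]^{n-1}$, then $\cR(A,B)=\R^n$ for generic $(a,g,b)$, by Theorem~\ref{thm:main}. If the law of $\xi$ is invariant under orthogonal maps, then $\E[\xi\,\varphi(g^\top\xi)]$ is a multiple of $g$ for every polynomial $\varphi$, so $\dim\cR(A,B)\le3$ for all $(a,g,b)$. The uniform law on a ball therefore shows that independence cannot be dropped, and the standard Gaussian law shows that boundedness cannot be dropped.
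\end{example}

\begin{example}\label{ex:few}
Let a single input drive $\alpha_1$, let $\alpha_1$ and $\alpha_2$ form a cycle, and attach to each of them an outgoing path with $L$ further nodes, so that $n=2L+2$. Perturb only the edge $\alpha_1\alpha_2$, with $N\ge2$ values. Then $H=\{\alpha_2\}$ and~\eqref{eq:criterion} holds. The $i$-th value of $A$ is annihilated by a polynomial $s^L(s^2-c_i)$, so all of its values are annihilated by one polynomial of degree $L+2N$. Thus $\dim\cR(A,B)\le L+2N$, which is less than $n$ if $N\le(n-2)/4$. The threshold in~\eqref{eq:rich} is therefore optimal up to a constant factor.
\end{example}

We now prove necessity, and reduce sufficiency to the first item of the theorem.

\begin{proof}[Proof of item~(2) of Theorem~\ref{thm:main}, given item~(1)]
If a node $h$ cannot be reached from an input, then row $h$ of every $A^kB$ vanishes. So assume that $G$ is accessible. Form $G^+$ by adding, for each $h\in H$, a new input node with one edge into $h$. This graph has no dilation if and only if $|\Nin(S)|+|S\cap H|\ge|S|$ for all $S\subseteq V_\alpha$, where $\Nin$ is taken in $G$. Since $\Nin(S\setminus H)\subseteq\Nin(S)$, this is equivalent to~\eqref{eq:criterion}.

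If~\eqref{eq:criterion} fails, then $(\bar A,[\bar B,I_H])$ is never controllable by Lemma~\ref{lem:lin}, and Proposition~\ref{prop:mean} gives $\cR(A,B)\ne\R^n$. If~\eqref{eq:criterion} holds, then $(\bar A,[\bar B,I_H])$ is generically controllable, because rescaling the new inputs does not affect controllability. Item~(1) then gives $\cR(A,B)=\R^n$ generically.
\end{proof}

It remains to find one nominal pair for which $(W_h)_{h\in H}$ is free. This is done in Subsection~\ref{subsec:final}, after three preparatory steps.

\subsection{A Regression Lemma}

The following lemma is the step that fails for Gaussian laws.

\begin{lemma}\label{lem:regression}
Let $\xi$ be a bounded real random variable, and let $\zeta$ be a bounded real random vector independent of $\xi$. Let $Q(\kappa,\xi,\zeta)$ and $Y(\kappa,\zeta)$ be real polynomials such that
\begin{equation}\label{eq:regression}
\E\big[Q\,(\xi+\kappa Y)^k\big]=0\qquad\text{for all }k\in\N\text{ and }\kappa\in\R.
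\end{equation}
\begin{enumerate}
\item[(a)] If $\xi$ has finite support, then~\eqref{eq:regression} remains true when $\xi$ is replaced by any point of its support.
\item[(b)] Suppose that $\xi$ has infinite support, that $Q$ has degree at most $D$ in $\xi$, and that the coefficient of $\xi^D$ is a polynomial $g(\kappa)$ that does not involve $\zeta$. Then $g=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By boundedness, we may sum an exponential series in~\eqref{eq:regression} to get
\begin{equation}\label{eq:exp}
\E\big[Q\,(\xi+\kappa Y)^k\,e^{y\xi}e^{y\kappa Y}\big]=0\qquad\text{for all }k\in\N\text{ and }\kappa,y\in\R.
\end{equation}
For a polynomial $P(\kappa,\zeta)$, set
\[
\widehat P(\kappa,y):=\E\big[Pe^{y\kappa Y}\big]=\sum_{i\ge0}\frac{y^i\kappa^i}{i!}\,\E[PY^i].
\]
This function is entire, and each of its Taylor coefficients in $\kappa$ at $\kappa=0$ is a polynomial in $y$.

(a) Fix $k$, and let $P_v:=Q(\kappa,v,\zeta)(v+\kappa Y)^k$ for $v$ in the support of $\xi$. By independence, \eqref{eq:exp} reads $\sum_v\mu(\xi=v)\,e^{yv}\widehat P_v(\kappa,y)=0$. The functions $e^{yv}$ are linearly independent over $\R[y]$. Comparing powers of $\kappa$, we get $\widehat P_v=0$ for every $v$. Setting $y=0$ proves the claim.

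(b) If $D=0$, then $g=\E[Q]=0$. Let $D\ge1$, suppose that $g\ne0$, and put $f(y):=\E[e^{y\xi}]$. For $N\ge D$, write
\[
Q\,(\xi+\kappa Y)^{N-D}=g(\kappa)\,\xi^N+\sum_{k<N}P_{N,k}(\kappa,\zeta)\,\xi^k.
\]
By independence, \eqref{eq:exp} becomes
\begin{equation}\label{eq:ode}
g(\kappa)\,\widehat 1(\kappa,y)\,f^{(N)}(y)+\sum_{k<N}\widehat P_{N,k}(\kappa,y)\,f^{(k)}(y)=0.
\end{equation}
We use this equation twice, first near $\kappa=0$ and then for large $y$.

Let $\kappa^\nu$ be the lowest power of $\kappa$ in $g$. Since $\widehat1(0,y)=1$, the coefficient of $\kappa^\nu$ in~\eqref{eq:ode} expresses $f^{(N)}$ as an $\R[y]$-linear combination of lower derivatives. Hence the $\R[y]$-module generated by all derivatives of $f$ is finitely generated. It consists of entire functions, so it is torsion-free, and it therefore has a finite basis $\phi_1,\dotsc,\phi_\rho$. Write
\[
f^{(k)}=\sum_{i=1}^\rho u_{k,i}\,\phi_i,\qquad u_{k,i}\in\R[y].
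\]
Each Taylor coefficient of~\eqref{eq:ode} in $\kappa$ is an $\R[y]$-linear relation among the $f^{(k)}$, so it also holds among the coordinates $u_{k,i}$, for each $i$. Summing the Taylor series, we see that~\eqref{eq:ode} holds with $u_{k,i}$ in place of $f^{(k)}$.

Now fix a real $\kappa$ with $g(\kappa)\ne0$. For real $y$, the weight $e^{y\kappa Y}$ is positive, and so
\[
|\widehat P_{N,k}(\kappa,y)|\le\|P_{N,k}(\kappa,\zeta)\|_\infty\,\widehat1(\kappa,y).
\]
Dividing by $\widehat1(\kappa,y)>0$, we obtain constants $c_N$ such that
\[
|u_{N,i}(y)|\le c_N\sum_{k<N}|u_{k,i}(y)|\qquad\text{for all }y\in\R.
\]
Letting $y\to\infty$ gives $\deg u_{N,i}\le\max_{k<N}\deg u_{k,i}$ for all $N\ge D$. By induction, the degrees of all the $u_{k,i}$ are bounded. Thus the derivatives of $f$ span a finite-dimensional real vector space, and there is a nonzero real polynomial $p$ with $p(d/dy)f=0$. Applying $p(d/dy)$ once more and setting $y=0$, we get $\E[p(\xi)^2]=0$. So $\xi$ has finite support, a contradiction.
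\end{proof}

\subsection{Relations on a Strong Component}

Fix a strong component $C$ that meets $H$ and satisfies~\eqref{eq:rich}. In this subsection, $n$ enters only through~\eqref{eq:rich} and as a bound on degrees. Take a vector $r\in\R^C$ with nonzero entries, and a real number $\omega_\Gamma$ for each cycle $\Gamma$ in $C$. For $h\in C$, define
\begin{equation}\label{eq:Z}
\pi_h:=\sum_{\Gamma\ni h}\omega_\Gamma,\qquad
\ell_h:=\frac{\pi_h}{r_h},\qquad
\eta_h:=\zeta_h\cdot r,\qquad
Z:=\sum_{h\in C}\ell_h\eta_h.
\end{equation}
Later, $\ell$ and $r$ will be the left and right Perron vectors of a nominal matrix on $C$, and $Z$ will be the first-order change of its Perron eigenvalue.

\begin{proposition}\label{prop:component}
There are positive $r$ and $\omega$ with the following property. If $q_h$, $h\in C\cap H$, are polynomials of degree less than $n$ and
\begin{equation}\label{eq:relation}
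\E\Big[Z^k\sum_{h\in C\cap H}q_h(Z)\,\eta_h\Big]=0\qquad\text{for all }k\in\N,
\end{equation}
then every $q_h$ is zero.
\end{proposition}

\begin{proof}
By taking real and imaginary parts, it suffices to consider real polynomials. Suppose that the claim is false. Consider the matrix with rows indexed by $(h,i)$, where $h\in C\cap H$ and $0\le i<n$, with columns indexed by $k\in\N$, and with entries $\E[\eta_hZ^{i+k}]$. Its maximal minors are rational functions of $(r,\omega)$ that vanish on the positive orthant. So its rows are dependent over $\R(r,\omega)$. Clearing denominators, we obtain polynomials $q_h(t)$ of degree less than $n$, not all zero, with coefficients in $\R[r,\omega]$, such that~\eqref{eq:relation} holds identically in $(r,\omega)$. Let $d$ be their largest degree in $t$, let $g_h(r,\omega)$ be the coefficient of $t^d$ in $q_h$, and put $Q:=\sum_hq_h(Z)\eta_h$. We will reach a contradiction by showing that all $g_h$ vanish.

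\smallskip\noindent\textbf{Step 1: isolating one node.}
Fix a positive point $(r,\omega)$ and a node $j\in C\cap H$. For $\kappa\ne0$, deform this point as follows.
\begin{itemize}
\item If $j$ has no self-loop, replace $r_j$ by $\kappa r_j$.
\item If $j$ has a self-loop $\Gamma$, replace $\omega_\Gamma$ by $\omega_\Gamma+(\kappa^{-1}-1)\pi_j$.
\end{itemize}
At $\kappa=1$ we recover the original point. In both cases $\ell_j$ becomes $\ell_j/\kappa$, the other $\ell_h$ are unchanged, and each $\eta_h$ is affine in $\kappa$. Moreover, $\eta_j$ does not depend on $\kappa$; in the first case this is because $\Xi_{jj}=0$. Along the deformation we therefore have
\[
Z=\frac{\ell_j}{\kappa}\,(\eta_j+\kappa Y),\qquad Y:=\frac1{\ell_j}\sum_{h\ne j}\ell_h\eta_h,
\]
where $\ell_j$ is the value at $\kappa=1$. Here $Y$ is a polynomial in $\kappa$ and $\zeta:=(\zeta_h)_{h\ne j}$. After multiplication by a power of $\kappa$, $Q$ is a polynomial in $\kappa$, $\eta_j$ and $\zeta$. Thus~\eqref{eq:relation} gives~\eqref{eq:regression} with $\xi=\eta_j$, for $\kappa\ne0$ and, by continuity, for $\kappa=0$.

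\smallskip\noindent\textbf{Step 2: freezing the rows with finite support.}
Suppose that $N_j<\infty$, and let $z_j$ be a point in the support of $\zeta_j$. The quantities $Q$ and $Z$ depend on $\zeta_j$ only through $\eta_j$. By Step~1 and Lemma~\ref{lem:regression}(a) at $\kappa=1$, the identity~\eqref{eq:relation} remains true with $\zeta_j$ replaced by $z_j$. This holds at every positive point, and hence identically in $(r,\omega)$. Step~1 still applies when some of the other rows are constants. Repeating the argument, we find that~\eqref{eq:relation} holds identically when all $\zeta_h$ with $N_h<\infty$ are frozen at arbitrary points $z_h$ of their supports.

\smallskip\noindent\textbf{Step 3: the leading coefficients vanish.}
Call a positive point $(r,\omega)$ \emph{regular} if the support of $\eta_h$ has $N_h$ points for every $h\in C\cap H$. If $N_h<\infty$, this excludes finitely many hyperplanes. If $N_h=\infty$, the vectors $r$ for which $\zeta_h\cdot r$ has finite support form a proper linear subspace. So the regular points are dense in the positive orthant. Let $J:=\{h\in C:N_h=\infty\}$.

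\textbf{Case 1: $J\ne\varnothing$.} Let $j\in J$, and deform a regular point as in Step~1. The polynomial $Q$ has degree at most $d+1$ in $\eta_j$, and the coefficient of $\eta_j^{d+1}$ is $g_j\ell_j^d$, evaluated along the deformation. It does not involve $\zeta$, so it vanishes by Lemma~\ref{lem:regression}(b). Hence $g_j$ vanishes at all regular points, and $g_j=0$ identically for every $j\in J$.

Now freeze the rows outside $J$ as in Step~2, and take any $j\in J$. The polynomial $Q$ has degree at most $d$ in $\eta_j$, and the coefficient of $\eta_j^d$ is
\[
g_j'\,\ell_j^{d-1}+\ell_j^d\sum_{h\in(C\cap H)\setminus J}g_h\,(z_h\cdot r),
\]
where $g_j'$ is the coefficient of $t^{d-1}$ in $q_j$, taken to be zero if $d=0$. This expression is again nonrandom. By Lemma~\ref{lem:regression}(b), it vanishes at every regular point, for every choice of the $z_h$. Each $z_h\cdot r$ in the sum can be given two different values while the others are held fixed. So the remaining $g_h$ vanish too.

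\textbf{Case 2: $J=\varnothing$.} Fix a regular point. By Step~2 with $k=0$, the polynomial
\[
P(x):=\sum_{h\in C\cap H}q_h\Big(\sum_{i\in C\cap H}\ell_ix_i\Big)x_h
\]
vanishes on a product of sets of sizes $N_h$. It has degree at most $d+1$. For a multi-index $\gamma$ with $|\gamma|=d+1$, its coefficient of $x^\gamma$ is
\begin{equation}\label{eq:coefficient}
\frac{d!\,\ell^\gamma}{\gamma!}\sum_h\gamma_h\frac{g_h}{\ell_h}.
\end{equation}
Call such a $\gamma$ \emph{allowed} if $\gamma_h\le N_h-1$ for all $h$. The Combinatorial Nullstellensatz~\cite[Theorem~1.2]{Alon} states that a polynomial containing a monomial $x^\gamma$ of top degree cannot vanish on a product of sets of sizes greater than $\gamma_h$. So~\eqref{eq:coefficient} is zero for every allowed $\gamma$. By~\eqref{eq:rich}, we have $d+2\le\sum_h(N_h-1)$. Hence allowed multi-indices exist and, for any distinct $h,h'\in C\cap H$, there is a multi-index $\gamma'$ such that both $\gamma'+e_h$ and $\gamma'+e_{h'}$ are allowed. Comparing these two shows that all the ratios $g_h/\ell_h$ are equal, and then~\eqref{eq:coefficient} shows that they are zero.

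In both cases all $g_h$ vanish on a dense subset of the positive orthant, contrary to the choice of $d$.
\end{proof}

\subsection{Localization at a Simple Eigenvalue}

The next lemma converts a failure of freeness into a relation of the form~\eqref{eq:relation}. Its data may be complex, its matrices may have any size, and it needs no independence.

\begin{lemma}\label{lem:local}
Let $\lambda$ be an algebraically simple eigenvalue of a constant matrix $A^0$, with right and left eigenvectors $r$ and $\ell$ such that $\ell^\top r=1$. Let $B^0$ be constant, with $\ell^\top B^0\ne0$. Let $\Xi$ and $\Theta$ be bounded random matrices, let $\psi_h$, $h\in K$, be finitely many bounded random row vectors, and set
\[
U_h^\delta(s):=\psi_h\,(sI-A^0-\delta\Xi)^{-1}(B^0+\delta\Theta).
\]
Let $K_0\subseteq K$, and assume the following.
\begin{enumerate}
\item[(i)] There is a neighborhood of $\lambda$ in which $U_h^\delta$ has no pole, for all $h\in K\setminus K_0$, all $\sigma$ and all small $\delta$.
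\item[(ii)] Along a sequence $\delta\downarrow0$, there are polynomials $p_h^\delta$ of degree less than $n$, not all zero for $h\in K_0$, such that $\sum_{h\in K}p_h^\delta(s)\,\E[U_h^\delta(s)]$ equals a polynomial for large $|s|$.
\end{enumerate}
Then there are polynomials $q_h$, $h\in K_0$, of degree less than $n$ and not all zero, such that, with $Z:=\ell^\top\Xi r$,
\[
\E\Big[Z^k\sum_{h\in K_0}q_h(Z)\,\psi_hr\Big]=0\qquad\text{for all }k\in\N.
\]
\end{lemma}

\begin{proof}
Choose $\rho>0$ so that the closed discs of radius $\rho$ about the distinct eigenvalues of $A^0$ are disjoint, and the disc about $\lambda$ lies in the neighborhood in~(i). For small $\delta$ and all $\sigma$, the spectrum of $A^0+\delta\Xi$ lies in the closed discs of radius $\rho/2$, and exactly one eigenvalue $\lambda_\delta$, which is simple, lies in the disc about $\lambda$. Let $\Pi_\delta$ be its spectral projector. A simple eigenvalue and its projector depend analytically on the matrix~\cite[Chapter~II]{Kato}. So, uniformly in $\sigma$,
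\[
Z_\delta:=\frac{\lambda_\delta-\lambda}{\delta}=Z+O(\delta),\qquad\Pi_\delta=r\ell^\top+O(\delta).
\]
The functions $\E[U_h^\delta]$ are holomorphic outside the smaller discs. That region is connected, so the identity in~(ii) holds throughout it. Multiply the identity by $((s-\lambda)/\delta)^k$ and integrate over $|s-\lambda|=\rho$. By Fubini's theorem, the residue theorem and~(i),
\begin{equation}\label{eq:residue}
\sum_{h\in K_0}\E\big[Z_\delta^k\;p_h^\delta(\lambda+\delta Z_\delta)\;\psi_h\Pi_\delta(B^0+\delta\Theta)\big]=0.
\end{equation}
Divide the polynomials $t\mapsto p_h^\delta(\lambda+\delta t)$, $h\in K_0$, by a common factor so that the largest modulus of their coefficients is one. Along a subsequence, they converge to polynomials $q_h$ of degree less than $n$, not all zero. In the limit, \eqref{eq:residue} becomes the claimed identity multiplied by the nonzero row vector $\ell^\top B^0$.
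\end{proof}

\subsection{Completing the Proof of Sufficiency for Theorem~\ref{thm:main}}\label{subsec:final}

\begin{proof}[Proof of item~(1) of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:mean} and the remark following~\eqref{eq:rows}, it suffices to find one nominal pair for which $(W_h)_{h\in H}$ is free. We may assume that $H\ne\varnothing$.

We first assign weights to the edges. For each strong component $C$ that meets $H$, take $(r,\omega)$ from Proposition~\ref{prop:component}. Rescaling $\omega$ only rescales $Z$, so we may assume that $\sum_{h\in C}\ell_hr_h=1$. For $h,t\in C$, let $F_{ht}$ be the sum of $\omega_\Gamma$ over the cycles that use an edge from $t$ to $h$. Every edge inside $C$ lies on a cycle, so $F_{ht}>0$ exactly on these edges. Row $h$ and column $h$ of $F$ both sum to $\pi_h=\ell_hr_h$. For a number $\lambda_C>0$, set
\[
A^0_{ht}:=\lambda_C\,\frac{F_{ht}}{\ell_hr_t},\qquad h,t\in C.
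\]
Then $A^0_{C,C}\,r=\lambda_Cr$ and $\ell^\top A^0_{C,C}=\lambda_C\ell^\top$. This block is nonnegative and irreducible, and $r$ is positive. By the Perron--Frobenius theorem, $\lambda_C$ is an algebraically simple eigenvalue of the block. Give weight one to every other edge of $G$. Choose the numbers $\lambda_C$ in the order of the components, each larger than the spectral radii of all earlier diagonal blocks. This defines a compliant pair $(A^0,B^0)$ that is positive on every edge.

We claim that the nominal pair $(A^0/\delta,B^0/\delta)$ gives a free family for all small $\delta>0$. For this pair, $W_h(s)=\E[U_h^\delta(\delta s)]$, where $U_h^\delta$ is as in Lemma~\ref{lem:local} with $\psi_h=\Xi_h$. If the claim fails, then along a sequence $\delta\downarrow0$ there are polynomials $p_h^\delta$, $h\in H$, of degree less than $n$ and not all zero, such that $\sum_hp_h^\delta\,\E[U_h^\delta]$ is a polynomial. Let $C$ be the last strong component that contains a node $h$ with $p_h^\delta\ne0$. After passing to a subsequence, $C$ does not depend on $\delta$.

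Let $V'$ be the union of the components that precede $C$. The nodes in $V'\cup C$ receive no edges from later components, so we may discard the later components without changing $U_h^\delta$ for $h\in V'\cup C$. What remains of $A^0$ is block lower triangular, and it has $\lambda_C$ as a simple eigenvalue, with eigenvectors
\[
\tilde r=\begin{bmatrix}0\\r\end{bmatrix},\qquad
\tilde\ell^\top=\big[\,\ell^\top A^0_{C,V'}(\lambda_CI-A^0_{V',V'})^{-1},\ \ \ell^\top\,\big].
\]
We have $\tilde\ell^\top\tilde r=1$, and the Neumann series shows that $\tilde\ell\ge0$. By accessibility, some nonnegative matrix $(A^0)^kB^0$ has a positive entry in a row indexed by $C$. Hence $\lambda_C^k\,\tilde\ell^\top B^0=\tilde\ell^\top(A^0)^kB^0\ne0$. For $h\in V'$, the poles of $U_h^\delta$ are eigenvalues of $(A^0+\delta\Xi)_{V',V'}$, and these stay away from $\lambda_C$ for small $\delta$.

Thus Lemma~\ref{lem:local} applies with $K=(V'\cup C)\cap H$ and $K_0=C\cap H$. Finally, $\Xi_h\tilde r$ equals $\eta_h$ for $h\in C$ and zero for $h\in V'$, so $\tilde\ell^\top\Xi\tilde r$ is the variable $Z$ in~\eqref{eq:Z}. The lemma therefore yields a nonzero solution of~\eqref{eq:relation}. This contradicts the choice of $(r,\omega)$, and the proof is complete.
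\end{proof}

\subsection{Extension to Rank-one Parameterizations}

Physical models often have fixed entries, and one parameter, such as a stiffness or a conductance, may appear in several entries through a term of rank one. Let $F_0\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $b_i,c_i\in\R^n$ be fixed, and let
\begin{equation}\label{eq:rankone}
F(a):=F_0+\sum_{i=1}^Na_i\,b_ic_i^\top,\qquad
A:=F(a_1+\epsilon_1\xi_1,\dotsc,a_N+\epsilon_N\xi_N).
\end{equation}
Put $M_{ji}(s):=c_j^\top(sI-F_0)^{-1}b_i$ and $v_j^0(s):=c_j^\top(sI-F_0)^{-1}B$. As in the deterministic theory of Corfmat and Morse~\cite{CM}, we use a graph of transfer functions. Its nodes are $0,1,\dotsc,N$. For $i,j\ge1$, it has an edge from $i$ to $j$ if $M_{ji}\not\equiv0$, and an edge from $0$ to $j$ if $v_j^0\not\equiv0$. In this subsection, $H$ is the set of nodes that can be reached from $0$ and lie on a cycle.

\begin{theorem}\label{thm:rankone}
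Let $\xi_1,\dotsc,\xi_N$ be independent bounded real random variables with mean zero and infinite support. For generic $(a,\epsilon)\in\R^{2N}$, the ensemble~\eqref{eq:rankone} satisfies
\[
\cR(A,B)=\cR\big(F(a),[B,(b_i)_{i\in H}]\big).
\]
\end{theorem}

\begin{proof}
The rows $v_j(s,a):=c_j^\top(sI-F(a))^{-1}B$ satisfy $v=v^0+M\diag(a)\,v$. Expanding in powers of $a$ expresses $v_j$ as a sum over the walks from $0$ to $j$. So $v_j=0$ if $j$ cannot be reached from $0$, and $v_j$ does not involve $a_j$ if $j$ lies on no cycle. If $j$ can be reached, then $v_j\ne0$: a shortest walk is determined by its set of intermediate nodes, so its monomial cannot cancel. It follows that $W_j:=\E[\xi_j\,c_j^\top X]$ vanishes for $j\notin H$, and
\[
(sI-F(a))\,\E[X]=B+\sum_{j\in H}\epsilon_jb_jW_j.
\]
As in Proposition~\ref{prop:mean}, it suffices to show that $(W_j)_{j\in H}$ is generically free. The minors of~\eqref{eq:rows} are now polynomials in $(a,\epsilon)$, so one complex point at which the family is free is enough.

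For a strong component $C\subseteq\{1,\dotsc,N\}$, let $D_C(s,a):=\det(I-M_{C,C}\diag(a_C))$. Then
\[
\det(sI-F(a))=\det(sI-F_0)\prod_CD_C(s,a).
\]
Let $C\subseteq H$, and put $T:=(I-M_{C,C}\diag(a_C))^{-1}M_{C,C}$. The shortest-walk argument shows that every entry of $T$ is nonzero. For $i,j\in C$,
\[
\partial_{a_i}\log D_C=-T_{ii}\ne0,\qquad\partial_{a_i}\partial_{a_j}\log D_C=-T_{ij}T_{ji}\ne0.
\]
Since $D_C$ is affine in each $a_i$, any two of its factors involve disjoint sets of these variables. Hence $D_C$ involves every $a_i$ with $i\in C$, and it is irreducible over $\CC(s)$; this is a classical fact, see~\cite{Schneider}.

Multiplying $D_C$ by a suitable rational function of $s$ gives an irreducible polynomial $\tilde D_C\in\CC[s,a]$. It involves $s$, because $D_C(s,0)=1=D_C(\infty,a)$ and $D_C\not\equiv1$. By taking resultants in $s$, we see that for generic $a$ the polynomial $\tilde D_C(\cdot,a)$ has a simple root $\lambda_C$, and that any given nonzero rational function of $(s,a)$ that omits some variable $a_i$, $i\in C$, is finite and nonzero at $(\lambda_C,a)$. We apply this to $\det(sI-F_0)$, to $D_C/\tilde D_C$, to $D_{C'}$ for $C'\ne C$, to $\partial_{a_i}D_C$ for $i\in C$, and to a nonzero entry of $D_Cv_i$ for one $i\in C$. The last function omits $a_i$ by Cramer's rule.

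Fix an $a$ that has these properties for all $C\subseteq H$. Then $\lambda_C$ is a simple eigenvalue of $A^0:=F(a)$. Let $r$ and $\ell$ be its eigenvectors, with $\ell^\top r=1$. Since $v_i$ has a pole at $\lambda_C$, we have $\ell^\top B\ne0$. Also, $\partial\lambda_C/\partial a_i=(\ell^\top b_i)(c_i^\top r)$ is nonzero exactly when $i\in C$.

Apply Proposition~\ref{prop:component} to the complete digraph on $C$, with self-loops, and to the perturbation $\diag(\xi_i)_{i\in C}$. It gives positive numbers $\pi_i$ such that~\eqref{eq:relation} has no nonzero solution when $Z=\sum_{i\in C}\pi_i\xi_i$ and the $\eta_i$ are nonzero constant multiples of the $\xi_i$. Choose complex $\epsilon_i$, $i\in C$, so that $\epsilon_i(\ell^\top b_i)(c_i^\top r)=\pi_i$. Do this for every $C\subseteq H$, and set $\epsilon_i=0$ for $i\notin H$.

Suppose that freeness fails at $(a,\delta\epsilon)$ along a sequence $\delta\downarrow0$. As before, pass to a subsequence and let $C$ be the last component involved in the relation. For $j$ in an earlier component, the poles of $v_j$ are zeros of $\det(sI-F_0)$ or of earlier factors $D_{C'}$, so they stay away from $\lambda_C$ near the chosen $a$. Hence Lemma~\ref{lem:local} applies with $\Xi=\sum_i\epsilon_i\xi_ib_ic_i^\top$, $\Theta=0$, $\psi_j=\xi_jc_j^\top$ and $K_0=C$. It gives a nonzero solution of~\eqref{eq:relation} with $Z=\sum_{i\in C}\pi_i\xi_i$ and $\eta_i=(c_i^\top r)\xi_i$, a contradiction.
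\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined the reachable averages of a linear network with generic nominal weights, under any prescribed perturbation that is bounded, rich and independent from node to node. They are the reachable states of the nominal network with one additional input at the head of each perturbed edge on a cycle. Averaged controllability is therefore decided by accessibility and by the absence of dilations among the other nodes. When all edges are uncertain, this condition lies strictly between Lin's condition and the condition of~\cite{NCG}, as Examples~\ref{ex:strict} and~\ref{ex:cube} show.

Some questions are left open. Gaussian perturbations and perturbations with few values can behave differently, by Examples~\ref{ex:cube} and~\ref{ex:few}, and we do not have a criterion for either. Random link failures, in which one value of each weight is exactly zero, are not covered by a statement about generic nominal weights. Finally, our results are qualitative. It would be useful to know how fast the control energy for the new directions grows as the perturbation shrinks.

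\begin{thebibliography}{99}

\bibitem{Alon} N.~Alon, \emph{Combinatorial Nullstellensatz}, Combin. Probab. Comput. \textbf{8} (1999), 7--29.

\bibitem{Chen} X.~Chen, \emph{Controllability issues of linear ensemble systems over multidimensional parameterization spaces}, SIAM J. Control Optim. \textbf{61} (2023); arXiv:2003.04529.

\bibitem{CG} X.~Chen and B.~Gharesifard, \emph{Sparse linear ensemble systems and structural averaged controllability: Single-input case}, arXiv:2312.09083.

\bibitem{CM} J.-P.~Corfmat and A.~S.~Morse, \emph{Structurally controllable and structurally canonical systems}, IEEE Trans. Automat. Control \textbf{21} (1976), 129--131.

\bibitem{Cowan} N.~J.~Cowan, E.~J.~Chastain, D.~A.~Vilhena, J.~S.~Freudenberg and C.~T.~Bergstrom, \emph{Nodal dynamics, not degree distributions, determine the structural controllability of complex networks}, PLoS ONE \textbf{7} (2012), e38398.

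\bibitem{GC} B.~Gharesifard and X.~Chen, \emph{Structural averaged controllability of linear ensemble systems}, IEEE Control Syst. Lett. \textbf{6} (2022); arXiv:2104.13839.

\bibitem{Ince} E.~L.~Ince, \emph{Ordinary Differential Equations}, Dover, New York, 1956.

\bibitem{KLR} A.~M.~Kagan, Yu.~V.~Linnik and C.~R.~Rao, \emph{Characterization Problems in Mathematical Statistics}, Wiley, New York, 1973.

\bibitem{Kato} T.~Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, Berlin, 1976.

\bibitem{Lin} C.-T.~Lin, \emph{Structural controllability}, IEEE Trans. Automat. Control \textbf{19} (1974), 201--208.

\bibitem{LZ} Q.~L\"u and E.~Zuazua, \emph{Averaged controllability for random evolution partial differential equations}, J. Math. Pures Appl. \textbf{105} (2016), 367--414.

\bibitem{NCG} A.~Neshaei Moghaddam, X.~Chen and B.~Gharesifard, \emph{Structural averaged controllability for linear ensemble systems: Multi-input case}, arXiv:2607.27706.

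\bibitem{OT} S.~O'Rourke and B.~Touri, \emph{Controllability of random systems: Universality and minimal controllability}, arXiv:1506.03125.

\bibitem{Schneider} H.~Schneider, \emph{The concepts of irreducibility and full indecomposability of a matrix in the works of Frobenius, K\"onig and Markov}, Linear Algebra Appl. \textbf{18} (1977), 139--162.

\bibitem{SP} R.~Shields and J.~Pearson, \emph{Structural controllability of multiinput linear systems}, IEEE Trans. Automat. Control \textbf{21} (1976), 203--212.

\bibitem{Zuazua} E.~Zuazua, \emph{Averaged control}, Automatica \textbf{50} (2014), 3077--3087.

\end{thebibliography}

\end{document}
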